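\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\GPOMDP}{\textsf{GPOMDP}}
\newcommand{\IGPOMDP}{\textsf{IState-GPOMDP}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Telescoping Proof of Convergence for\\ Internal-State Policy-Gradient Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \IGPOMDP\ algorithm estimates a policy gradient from one trajectory of a partially observable world under a controller with memory. Aberdeen and Baxter's convergence theorem for it rests on an argument that applies the ergodic theorem to a function of the infinite future. We give a one-step proof. After a telescoping term is added to each sample, Bellman's equation removes the eligibility trace from its conditional mean, and it remains only to count visits to states. The one limit theorem we need is a second-moment lemma, proved here. The argument covers arbitrary starting states, transient states, periodic chains and random rewards without separate cases.
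\end{abstract}

\section{Introduction}

An agent in a partially observable Markov decision process (POMDP) often needs memory to act well. Aberdeen and Baxter (2002) supply this memory through a finite state controller, which they train by gradient ascent on the average reward $\eta$. When no model is available, their algorithm \IGPOMDP\ forms an estimate $\Delta_T$ by averaging the product of the reward and an \emph{eligibility trace}, a sum of past likelihood ratios discounted by $\beta<1$.

Their main convergence result (their Theorem~2) is that $\Delta_T\to\pi'(\nabla P)J_\beta$ with probability one (w.p.1). Here $P$ is the joint transition matrix of the world and the controller, $\pi$ is its stationary distribution, and $J_\beta$ is the discounted value. A companion result (their Theorem~3) says that this limit tends to $\nabla\eta$ as $\beta\to1$.

The difficulty is that the trace depends on the whole history, so $\Delta_T$ is not an average of a function of a finite Markov chain. We remove this dependence by adding to each sample the increment of
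\[
\text{(current trace)}\times\text{(value of the current state)}.
\]
This changes the average by $O(1/T)$, and the conditional mean of the new sample depends on the current state alone.

We prove the main result in Section~\ref{sec:sampled} and the companion result in Section~\ref{sec:discount}, both under the original assumptions. The citations give credit; no proof depends on them.

\section{POMDPs and Finite State Controllers}
\label{sec:setting}

We keep the model and notation of Aberdeen and Baxter (2002). There are finitely many world states $i,j$, internal states $g,h$, observations $y$ and actions $u$. The joint state at time $t$ is $x_t=(i_t,g_t)$, and $x_0$ may have any distribution. The reward at time $t$ is $\rho_t$.

Let $\cF_t$ be the $\sigma$-field generated by $x_0,\dots,x_t$ and by the observations, actions and rewards with index less than $t$. Write $\E_t$ for expectation given $\cF_t$. Given $\cF_t$, with $x_t=(i,g)$, the outcome $(y_t,g_{t+1},u_t,i_{t+1})=(y,h,u,j)$ has probability
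\begin{equation}
\label{eq:step}
\nu(y|i)\,\omega(h|\phi,g,y)\,\mu(u|\theta,h,y)\,q(j|i,u).
\end{equation}
The distributions $\nu$ and $q$ belong to the world. The distributions $\omega$ and $\mu$ belong to the controller and have parameters $\phi\in\RE^{n_\phi}$ and $\theta\in\RE^{n_\theta}$. Summing \eqref{eq:step} over $y$ and $u$ gives the entry of $P$ from $(i,g)$ to $(j,h)$. Rewards may be random, with $\E_t\rho_t=r(x_t)$ where $r(i,g)=r(i)$.

\begin{assumption}
\label{ass:unique}
For every $(\theta,\phi)$, exactly one probability vector $\pi$ satisfies $\pi'P=\pi'$.
\end{assumption}
\begin{assumption}
There is a finite $R$ with $|\rho_t|\le R$ for all $t$.
\end{assumption}
\begin{assumption}
The partial derivatives of $\mu$ and $\omega$ in their parameters exist and are bounded.
\end{assumption}
\begin{assumption}
\label{ass:ratio}
There are finite $D$ and $B$ such that $|\partial\mu/\partial\theta_k|\le D\mu$ and $|\partial\omega/\partial\phi_l|\le B\omega$ for all $k,l$ and all arguments.\footnote{Zero probabilities, as in sparse controllers, are allowed. A non-negative differentiable function has zero derivative wherever it vanishes, so the inequalities are automatic there.}
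\end{assumption}

Functions of the joint state are treated as column vectors, a prime denotes transposition, and $e$ is the vector of ones. The average reward is $\eta=\pi'r$. For $\beta\in[0,1)$ the expected discounted reward is $J_\beta=\sum_{n\ge0}\beta^nP^nr$. Splitting off the first term gives Bellman's equation
\begin{equation}
\label{eq:bellman}
J_\beta=r+\beta PJ_\beta .
\end{equation}
Both theorems can be checked one coordinate at a time. We therefore fix $(\theta,\phi)$ and let $\nabla$ denote the partial derivative in a single coordinate.

\section{Sampled Policy-Gradient}
\label{sec:sampled}

\subsection{The \IGPOMDP\ Estimate}

At step $t$ the algorithm computes the likelihood ratio
\[
s_t=\frac{\nabla\omega(g_{t+1}|\phi,g_t,y_t)}{\omega(g_{t+1}|\phi,g_t,y_t)}
+\frac{\nabla\mu(u_t|\theta,g_{t+1},y_t)}{\mu(u_t|\theta,g_{t+1},y_t)} .
\]
The first term is zero for a coordinate of $\theta$, and the second for a coordinate of $\phi$. Starting from a constant $z_0$, usually $0$, the algorithm maintains the trace and the running average
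\begin{equation}
\label{eq:alg}
z_{t+1}=\beta z_t+s_t,\qquad
\Delta_T=\frac1T\sum_{t=1}^T\rho_tz_t .
\end{equation}
The trace is uniformly bounded: Assumption~\ref{ass:ratio} gives $|z_t|\le|z_0|+\max(B,D)/(1-\beta)$.

The main theorem identifies the limit of the running average.

\begin{theorem}[Aberdeen and Baxter, Theorem 2]
\label{thm:main}
Under Assumptions \ref{ass:unique}--\ref{ass:ratio}, for every $\beta\in[0,1)$ and every initial distribution,
\[
\lim_{T\to\infty}\Delta_T=\pi'(\nabla P)J_\beta\quad\text{w.p.1.}
\]
\end{theorem}

\subsection{Convergence of the Estimate}

The following classical lemma lets us replace each term of a time average by its conditional mean.

\begin{lemma}
\label{lem:avg}
If the random variables $W_t$ are uniformly bounded and $W_t$ is $\cF_{t+1}$-measurable, then $\frac1T\sum_{t=1}^T(W_t-\E_tW_t)\to0$ w.p.1.
\end{lemma}

\begin{proof}
Call the sum $M_T$. Its terms are bounded by a constant $c$. They are orthogonal, since each has mean zero given the earlier ones, so $\E M_T^2\le c^2T$. Hence $\E\sum_n(M_{n^2}/n^2)^2<\infty$, and $M_{n^2}/n^2\to0$ w.p.1. For $n^2\le T<(n+1)^2$ we have $|M_T|/T\le(|M_{n^2}|+2nc)/n^2$.
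\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $J=J_\beta$, and let $\hat\pi_T$ be the empirical distribution of $x_1,\dots,x_T$. Multiplying the probability \eqref{eq:step} of an outcome by its likelihood ratio gives the derivative of that probability. Summing over outcomes,
\[
\E_t[s_tJ(x_{t+1})]=\big((\nabla P)J\big)(x_t).
\]
Now take the bounded variables
\begin{equation}
\label{eq:W}
W_t=\rho_tz_t+z_{t+1}J(x_{t+1})-z_tJ(x_t).
\end{equation}
Substituting $z_{t+1}=\beta z_t+s_t$ gives
\begin{equation}
\label{eq:key}
\E_tW_t=z_t\underbrace{(r+\beta PJ-J)}_{=\,0\text{ by \eqref{eq:bellman}}}(x_t)+\big((\nabla P)J\big)(x_t).
\end{equation}
The last two terms of \eqref{eq:W} telescope, so the average of $W_1,\dots,W_T$ is $\Delta_T+O(1/T)$. By Lemma~\ref{lem:avg},
\begin{equation}
\label{eq:track}
\Delta_T-\hat\pi_T'(\nabla P)J\to0\quad\text{w.p.1.}
\end{equation}

Next apply the lemma to the indicator of $\{x_{t+1}=x\}$, for each state $x$. This gives $\hat\pi_T'-\hat\pi_T'P\to0$ w.p.1. Every limit point of $\hat\pi_T$ in the compact probability simplex is therefore stationary, and Assumption~\ref{ass:unique} forces
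\begin{equation}
\label{eq:freq}
\hat\pi_T\to\pi\quad\text{w.p.1.}
\end{equation}
Together, \eqref{eq:track} and \eqref{eq:freq} prove the theorem.
\end{proof}

Assumption~\ref{ass:unique} entered only in \eqref{eq:freq}. Thus \eqref{eq:track} also describes the algorithm when the chain has several recurrent classes.

\subsection{Earlier Approaches}

The closest earlier proof is that of Baxter and Bartlett (2001) for the memoryless algorithm \GPOMDP. Aberdeen and Baxter (2002) describe their own proofs as generalisations of it.\footnote{They defer the details to a technical report, which we have not consulted. Our comparison is with the published \GPOMDP\ argument.} That proof starts the chain in equilibrium and expresses $\pi'(\nabla P)J_\beta$ as the mean of a likelihood ratio times the discounted sum of all future rewards. It then needs ergodicity of this derived process, the pointwise ergodic theorem, a bound on the rewards not yet seen at time $T$, and an exchange of sums to recover $\Delta_T$. Other initial distributions are handled by an appeal to asymptotic stationarity. Identity \eqref{eq:key} and two uses of Lemma~\ref{lem:avg} replace all of these steps.

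One can also expand the trace and treat each delay between a decision and a reward separately. This calls for a law of large numbers for trajectory segments of every length, followed by an interchange of limits. Another route treats the state and trace together as a Markov chain on a continuous space. Tadi\'c and Doucet (2017) follow it for the harder problem of changing parameters, using a Poisson equation for the enlarged chain and assuming that the state chain is irreducible and aperiodic. The proof above needs visit frequencies only for the original finite chain.

Its ingredients have precedents. Reducing a sum to a martingale by a telescoping correction is the method of Gordin (1969), and of M\'etivier and Priouret (1984) in stochastic approximation. Kimura and Kobayashi (1998) observed that a critic's value function telescopes against an actor's trace. The connection is visible on rewriting \eqref{eq:W} as
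\[
W_t=z_t\big[\rho_t+\beta J(x_{t+1})-J(x_t)\big]+s_tJ(x_{t+1}),
\]
where the bracket is a temporal-difference error. The proof of Lemma~\ref{lem:avg} is Rajchman's subsequence argument (see Chung, 1974, \S5.1). The derivation of \eqref{eq:freq} is the usual limit-point proof of the finite case of Breiman's (1960) strong law. Our contribution is to use the exact value function in this correction, so that the convergence theorem follows from one conditional expectation.

\section{Removing the Discount}
\label{sec:discount}

The companion theorem shows that the bias caused by discounting disappears in the limit.

\begin{theorem}[Aberdeen and Baxter, Theorem 3]
\label{thm:bias}
Under Assumptions \ref{ass:unique}--\ref{ass:ratio}, $\nabla\eta$ exists and
\[
\lim_{\beta\uparrow1}\pi'(\nabla P)J_\beta=\nabla\eta .
\]
\end{theorem}

\begin{proof}
Put $A_\beta=I-\beta(P-e\pi')$ and $A=A_1$, so that $\pi'A=\pi'$ and $A_\beta e=e$. The matrix $A$ is invertible. Indeed, $Av=0$ implies $\pi'v=0$ and then $Pv=v$. Starting the chain at any state $x$, we get $v(x)=\E[\hat\pi_T'v]\to\pi'v=0$ by \eqref{eq:freq} and bounded convergence.

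Let $\tilde P,\tilde\pi,\tilde\eta$ correspond to a nearby value of the chosen parameter, while $\pi$ stays fixed. Since $\tilde\pi'(I-\tilde P+e\pi')=\pi'$, we have $\tilde\eta=\pi'(I-\tilde P+e\pi')^{-1}r$. This is a differentiable function of $\tilde P$ near $P$, and differentiating the inverse gives
\begin{equation}
\label{eq:grad}
\nabla\eta=\pi'A^{-1}(\nabla P)A^{-1}r=\pi'(\nabla P)A^{-1}r .
\end{equation}

By \eqref{eq:bellman}, $A_\beta J_\beta=r+\beta(\pi'J_\beta)e$. For $\beta$ near $1$ the matrix $A_\beta$ is invertible, so $J_\beta-A_\beta^{-1}r$ is a multiple of $e$. As $(\nabla P)e=\nabla(Pe)=0$,
\[
\pi'(\nabla P)J_\beta=\pi'(\nabla P)A_\beta^{-1}r\;\longrightarrow\;\pi'(\nabla P)A^{-1}r=\nabla\eta. \qedhere
\]
\end{proof}

Formula \eqref{eq:grad} goes back to Schweitzer (1968). Baxter and Bartlett (2001) also use it, but expand the inverse in a series whose convergence relies on $P^n\to e\pi'$. Assumption~\ref{ass:unique} alone does not give that limit, as a chain alternating between two states shows. Using continuity of the inverse covers periodic chains as well.

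\section{Conclusion}

Up to a telescoping term and a bounded martingale difference, each sample averaged by \IGPOMDP\ equals $(\nabla P)J_\beta$ evaluated at the current state. The estimate therefore converges because the visit frequencies do, and one elementary lemma justifies both steps. With a single internal state, the same proof gives the convergence of \GPOMDP\ on finite POMDPs.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Aberdeen, D., \& Baxter, J. (2002). Scaling internal-state policy-gradient methods for POMDPs. \emph{Proceedings of the 19th International Conference on Machine Learning}. arXiv:2512.03204.
\item Baxter, J., \& Bartlett, P.~L. (2001). Infinite-horizon policy-gradient estimation. \emph{Journal of Artificial Intelligence Research}, 15, 319--350. arXiv:1106.0665.
\item Breiman, L. (1960). The strong law of large numbers for a class of Markov chains. \emph{Annals of Mathematical Statistics}, 31, 801--803.
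\item Chung, K.~L. (1974). \emph{A course in probability theory} (2nd ed.). Academic Press.
\item Gordin, M.~I. (1969). The central limit theorem for stationary processes. \emph{Soviet Mathematics Doklady}, 10, 1174--1176.
\item Kimura, H., \& Kobayashi, S. (1998). An analysis of actor/critic algorithms using eligibility traces: Reinforcement learning with imperfect value function. \emph{Proceedings of the 15th International Conference on Machine Learning}, 278--286.
\item M\'etivier, M., \& Priouret, P. (1984). Applications of a Kushner and Clark lemma to general classes of stochastic algorithms. \emph{IEEE Transactions on Information Theory}, 30, 140--151.
\item Schweitzer, P.~J. (1968). Perturbation theory and finite Markov chains. \emph{Journal of Applied Probability}, 5, 401--413.
\item Tadi\'c, V.~B., \& Doucet, A. (2017). Asymptotic bias of stochastic gradient search. arXiv:1709.00291.
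\end{list}
}
\end{document}
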